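\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[breaklinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\Gegen}[1]{\tilde{C}_{#1}^{(\alpha)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Sharp asymptotics of soft thresholding]{On the sharp asymptotics of positive definite soft thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

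\begin{abstract}
A soft thresholding function that preserves all correlation matrices of rank at most $n$ is a continuous positive definite function on $S^{n-1}$ that vanishes on an interval $[-\eps,\eps]$. Damase and Pascoe proved that the largest possible linear Gegenbauer coefficient of such a function, the faithfulness constant, is $\bigO(1/n)$.

We prove that as $n\to\infty$, uniformly for $\eps>0$ bounded away from $1$, the faithfulness constant is asymptotic to
\[
\kappa(\eps)\sqrt{\frac{n(1+\eps)}{\pi}}\left(\frac{1-\eps}{2}\right)^{(n-1)/2},
\]
where $\kappa(\eps)\in(1,2)$ is an explicit infinite product. In the limit of small thresholds the true order is therefore $\sqrt n\,2^{-n/2}$. We also show that for large $n$ every such thresholding function is exponentially small on any fixed compact subset of $(-1,1)$.
\end{abstract}
\maketitle

\section{Introduction}

Small entries of a sample correlation matrix are often regarded as noise and replaced by zero \cite{BL}. In {\bf soft thresholding} one does this by applying to each entry a continuous function $f$ that vanishes on an interval $[-\eps,\eps]$. The resulting matrix need not be positive semidefinite, and without a restriction on the rank there is little hope of ensuring that it is \cite{GR}. Correlation matrices of rank at most $n$ are the Gram matrices of points of $S^{n-1}$, which leads to the following class of functions.

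\begin{definition}
A continuous function $f:[-1,1]\to\R$ is {\bf positive definite on $S^{n-1}$} if $(f(\langle x_i,x_j\rangle))_{i,j}$ is positive semidefinite for every finite family of points $x_i\in S^{n-1}$. It is {\bf unital} if $f(1)=1$.
\end{definition}

Put $\alpha=(n-2)/2$, and let $\Gegen{k}$ be the Gegenbauer polynomial of degree $k$, scaled to equal $1$ at $1$. By Schoenberg's theorem \cite{Sch}, the unital positive definite functions are exactly the sums
\[
f(t)=\sum_{k\ge0}a_k\Gegen{k}(t),\qquad a_k\ge0,\quad\sum_{k\geq 0}a_k=1 .
\]
Since $\Gegen{1}(t)=t$, the coefficient $a_1$ is the weight of the original matrix in the thresholded one. Damase and Pascoe \cite{DP} define the {\bf faithfulness constant} $\tau_{K,n}$ as the supremum of $a_1$ over those $f$ that vanish on $K$. We write $\tau_{\eps,n}$ when $K=[-\eps,\eps]$. Their main theorem \cite[Theorem 5.3]{DP} gives
\[
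\lim_{\eps\to0}\tau_{\eps,n}\le\frac3{n+2}\qquad(n\ge4),
\]
and we know of no later improvement. Their proof uses the single equation $f'(0)=0$. A positive definite function on $S^{n-1}$ has about $n/2$ derivatives inside $(-1,1)$ \cite{Zie}, so one may expect the truth to be much smaller.

We determine the asymptotics of the faithfulness constant, including the leading constant. For $0\le\eps<1$ set
\begin{equation}\label{kappa}
\kappa(\eps)=\prod_{m=2}^\infty\left(\frac{m^2}{m^2-1}\right)^{p_m(\eps)},\qquad
p_m(\eps)=\frac1\pi\int_\eps^1\frac{\mathbf 1_{\{|U_{m-1}(x)|<1\}}}{\sqrt{(1-x)(x-\eps)}}\,dx,
\end{equation}
where $U_{m-1}(\cos\theta)=\sin m\theta/\sin\theta$. Theorem \ref{main} states that, for each $\eps_0<1$,
\[
\tau_{\eps,n}=(\kappa(\eps)+o(1))\sqrt{\frac{n(1+\eps)}{\pi}}\left(\frac{1-\eps}{2}\right)^{(n-1)/2}\qquad(n\to\infty),
\]
uniformly for $0<\eps\le\eps_0$. In particular the limit bounded in \cite{DP} is asymptotic to $\kappa(0)\sqrt{2n/\pi}\,2^{-n/2}$. Numerically, $\kappa(0)\approx1.48$.

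A small linear coefficient does not by itself make the thresholded entries small, as the function $t^3$ shows. Theorem \ref{collapse} shows that they are small nevertheless. For fixed $t_0<1$ and large $n$, every unital positive definite function vanishing near $0$ sends all correlations in $[-t_0,t_0]$ to exponentially small numbers.

The problem is a relative of Tur\'an's extremal problem, which Gneiting \cite{Gne} raised for spheres. As in Gorbachev's solution for Euclidean balls \cite{Gor}, we pass to entire functions of exponential type. Our functions have to be nonnegative only on an arithmetic progression, and $\kappa(\eps)$ measures what is gained from this freedom. The same feature occurs in Tur\'an's problem on the circle, solved by Ivanov, Gorbachev and Rudomazina \cite{IGR} and by Ivanov \cite{Iv06}. We borrow from them the idea of placing zeros at pairs of neighbouring grid points.

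Two recent results on spheres of high dimension are related to ours. Salmon \cite{Sal} used potential theory to find the exponential rate of Delsarte's bound, a problem about the constant coefficient under a sign condition. The rate $2^{-n/2}$ appears in the double cap theorem of Ibiapina, Gomes, Pio, Belo and Ferreira \cite{IGPBF}, which concerns sets without orthogonal pairs rather than general positive definite functions. We use neither result.

\section{Background}

Throughout, $\eps=\cos2r$ and $r_0\le r\le\pi/4$, where $r_0>0$ is fixed and $n$ is large. We write
\begin{gather*}
\lambda_k=k+\alpha,\qquad \Lambda=\{\lambda_k:k=1,3,5,\dots\},\qquad A=\alpha\csc r,\\
L_n=\sqrt{2n/\pi}\,\sin^{n-1}r\cos r=\sqrt{\frac{n(1+\eps)}{\pi}}\left(\frac{1-\eps}{2}\right)^{(n-1)/2}.
\end{gather*}
For a complex variable $\lambda$ we put $\ell=\lambda/\alpha$ and $y=\Im\lambda$. The distance from $x\in\R$ to $\Z$ is $\|x\|$. Positive constants $c,C$ may depend on $r_0$ and on auxiliary objects fixed before $n\to\infty$, but not on $n$ or $r$. We often take a sequence of dimensions along which $r=r_n\to r_*$. A star on a function then means that $r$ is replaced by $r_*$.

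\subsection{Gegenbauer functions}
The classical formulas below may be found in \cite[Chapters 14, 15, 18]{DLMF} and \cite{Sze}. The function
\[
u_\lambda(s)={}_2F_1\bigl(\alpha-\lambda,\alpha+\lambda;\alpha+\tfrac12;\sin^2\tfrac s2\bigr)
\]
is even and entire in $\lambda$, and $u_{\lambda_k}(s)=\Gegen{k}(\cos s)$. Mehler's formula says that, with a constant $c_\alpha>0$,
\begin{equation}\label{mehler}
u_\lambda(s)=c_\alpha(\sin s)^{1-2\alpha}\int_0^s\cos(\lambda t)(\cos t-\cos s)^{\alpha-1}\,dt\qquad(0<s<\pi).
\end{equation}
Hence $|u_\lambda(s)|\le u_0(s)e^{s|y|}$. Put
\[
Z=\int_0^\pi\sin^{2\alpha}s\,ds=\frac{\sqrt\pi\,\Gamma(\alpha+\frac12)}{\Gamma(\alpha+1)}\sim\sqrt{\frac\pi\alpha},\qquad
d(\lambda)=\frac{2\lambda\,\Gamma(\lambda+\alpha)}{\Gamma(2\alpha+1)\Gamma(\lambda-\alpha+1)} .
\]
Then $d_k=d(\lambda_k)$ is the dimension of the space of spherical harmonics of degree $k$, and $d_1=n$. The functions
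\[
e_\lambda(s)=\sqrt{2d(\lambda)/Z}\,\sin^\alpha s\;u_\lambda(s)
\]
satisfy $e_\lambda''+(\lambda^2-\alpha(\alpha-1)\csc^2s)e_\lambda=0$. For $\lambda\in\Lambda$ they form an orthonormal basis of $L^2(0,\pi/2)$.

Let $\E_r$ be the space of even entire functions $F$, real on $\R$, for which $F(\lambda)e^{-2r|y|}$ is bounded. The next lemma is a form of the Paley--Wiener theorem for Jacobi expansions, and its proof follows Koornwinder \cite{Koo}.

\begin{lemma}\label{PW}
Let $r<\pi/4$, and let $f=\sum a_k\Gegen{k}$, where $k$ runs over the nonnegative integers of one parity and the $a_k$ are real and absolutely summable. Then $f$ vanishes on $[-\eps,\eps]$ if and only if there is $F\in\E_r$ with $a_k=d_kF(\lambda_k)$ for all $k$ of that parity.
\end{lemma}
\begin{proof}
If $f$ vanishes there, take $F(\lambda)=2Z^{-1}\int_0^{2r}f(\cos s)u_\lambda(s)\sin^{2\alpha}s\,ds$.

Conversely, let $\omega$ be the Fourier transform of a smooth even probability density supported in $[-1,1]$, and let $0<\delta<\pi/2-2r$. By the classical Paley--Wiener theorem, $F(\lambda)\omega(\delta\lambda)$ is the cosine transform of a smooth even function supported in $|t|\le 2r+\delta$. On $[-\pi,\pi]$ that function has the form $B(\cos t)$, where $B\in C^\infty[-1,1]$ vanishes on $[-1,\cos(2r+\delta)]$. Fractional differentiation gives a continuous solution $f_\delta$ of Abel's equation
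\[
B(x)=c_\alpha\int_{-1}^xf_\delta(z)(x-z)^{\alpha-1}\,dz
\]
that vanishes on the same interval. By \eqref{mehler} and Fubini's theorem, the Gegenbauer coefficients of $f_\delta$ are $Z^{-1}d_kF(\lambda_k)\omega(\delta\lambda_k)$. Taking the even or odd part of $f_\delta$, we see that $\sum a_k\omega(\delta\lambda_k)\Gegen{k}(t)=0$ for $|t|\le\cos(2r+\delta)$. Now let $\delta\to0$.
\end{proof}

\subsection{The phase and the potential}
Stirling's formula gives, uniformly for $\Re\ell\ge6/5$,
\begin{equation}\label{stirling}
\begin{gathered}
d(\lambda)=\frac{\ell\,e^{\alpha v(\ell)}}{\sqrt{\pi\alpha(\ell^2-1)}}\bigl(1+\bigO(1/\alpha)\bigr),\\
v(\ell)=(\ell+1)\log(\ell+1)-(\ell-1)\log(\ell-1)-2\log2 .
\end{gathered}
\end{equation}
For real $\ell\ge\csc r$ let $s_0=\arcsin(1/\ell)$, and define
\[
\varphi(\ell)=\int_{s_0}^r\sqrt{\ell^2-\csc^2s}\,ds,\qquad
\zeta(\ell)=\tan r\sqrt{\ell^2-\csc^2r},\qquad\beta=\arctan\zeta .
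\]
We call $h=\frac2\pi\varphi'$ the {\bf local frequency}. Direct computation gives
\begin{gather}
\varphi'(\ell)=\int_{s_0}^r\frac{\ell\,ds}{\sqrt{\ell^2-\csc^2s}}=\arccos\frac{\ell\cos r}{\sqrt{\ell^2-1}}=\arcsin(\sin r\sin\beta),\label{phiprime}\\
\ell^2-1=(1+\zeta^2)\cot^2r,\qquad\zeta'=\frac{\ell\tan^2r}{\zeta},\qquad\varphi''=\frac1{\zeta(\ell^2-1)} .\label{ids}
\end{gather}
Thus $\zeta$ and $\varphi$ extend holomorphically to $\Re\ell>\csc r$. On the real axis $\varphi'$ increases from $0$ to $r$, and $\varphi''\ge\ell^{-3}$. Therefore
\begin{equation}\label{gap}
0\le\varphi'(\ell)\le\frac\pi4-\frac1{2\ell^2},\qquad 0\le h(\ell)<\frac12 .
\end{equation}

On the plane cut along the real rays $|\ell|\ge\csc r$, define the even holomorphic function
\[
g(\ell)=-2\log\sin r-2\int_0^r\bigl(\sqrt{\csc^2s-\ell^2}-\cot s\bigr)\,ds ,
\]
using the principal square root. It has continuous boundary values on each side of the cuts, and $\Re g$ is continuous on $\C$.

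\begin{lemma}\label{pot}
\begin{enumerate}
\item[(a)] The function $g$ increases on $[0,\csc r)$, with $g(1)=-2\log\sin r$ and $g'(1)=-2\log\cos r$.
\item[(b)] If $\Re\ell>\csc r$ and $\pm\Im\ell>0$, then $g=v\pm2i\varphi$.
\item[(c)] For all $\ell\in\C$,
\[
g(0)-\Re g(\ell)=\int_{\csc r}^\infty\log\Bigl|1-\frac{\ell^2}{t^2}\Bigr|\,h(t)\,dt\ge2r|\Im\ell|-C\log(2+|\ell|).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. For (b) it suffices to compare boundary values at real $\ell>\csc r$. There the imaginary part of $g$ is $\pm2\varphi$, and the real part is
\[
-2\log\sin s_0-2\int_0^{s_0}\bigl(\sqrt{\csc^2s-\ell^2}-\cot s\bigr)\,ds .
\]
This expression is defined for all $\ell\ge1$ and vanishes at $1$. Its derivative is $2\int_0^{s_0}\ell(\csc^2s-\ell^2)^{-1/2}ds=\log\frac{\ell+1}{\ell-1}$, so it equals $v$.

For (c), note that $g(0)-g(\ell)=2\int_0^r(\sqrt{\csc^2s-\ell^2}-\csc s)\,ds$. Insert the elementary identity
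\[
\sqrt{b^2-\ell^2}-b=\frac1\pi\int_b^\infty\log\Bigl(1-\frac{\ell^2}{t^2}\Bigr)\frac{t\,dt}{\sqrt{t^2-b^2}}
\]
with $b=\csc s$, and use \eqref{phiprime}. This gives the equality. For the inequality, bound $\Re\sqrt{\csc^2s-\ell^2}$ below by $\csc s-|\ell|$ when $s\le1/|\ell|$, and by $|\Im\ell|$ otherwise.
\end{proof}

\subsection{Liouville--Green estimates}
The relevant degrees are comparable to the dimension. We need the following instance of the Liouville--Green approximation \cite{Olv}.

\begin{lemma}\label{LG}
Let $r\to r_*$, let $I\subset(\csc r_*,\infty)$ be a compact interval, and put $Y=\sqrt{\log\alpha}$. Uniformly for $\Re\ell\in I$, $|y|\le Y$ and bounded $x\ge0$,
\[
e_\lambda\Bigl(r-\frac{x\tan r}{\alpha}\Bigr)=2\sqrt{\frac{\ell\tan r}{\pi\zeta}}\cos\bigl(\alpha\varphi(\ell)-\vartheta(\ell)-\zeta x\bigr)+\bigO(\alpha^{-1/2}),
\]
where $\vartheta(\ell)=\frac12\int_r^{\pi/2}(\ell^2-\csc^2s)^{-1/2}\csc^2s\,ds$.
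\end{lemma}
\begin{proof}
Write $k=\lambda-\alpha$. Gauss's formula for ${}_2F_1$ at $1/2$ and the reflection formula give
\begin{align*}
u_\lambda(\tfrac\pi2)&=\frac{\Gamma(\alpha+\frac12)\Gamma(\frac{k+1}2)}{\sqrt\pi\,\Gamma(\frac{k+1}2+\alpha)}\cos\frac{\pi k}2,&
u_\lambda'(\tfrac\pi2)&=-\frac{2\Gamma(\alpha+\frac12)\Gamma(\frac k2+1)}{\sqrt\pi\,\Gamma(\frac k2+\alpha)}\sin\frac{\pi k}2 .
\end{align*}
Thus $e_\lambda(\frac\pi2)=D_0\cos\frac{\pi k}2$ and $e_\lambda'(\frac\pi2)=-D_1\sin\frac{\pi k}2$. Here $D_0D_1=4\lambda/\pi$ by the duplication formula, and $D_1/D_0=\sqrt{\lambda^2-\alpha^2}\,(1+\bigO(1/\alpha))$ by Stirling's formula.

Let $q(s)=(\lambda^2-\alpha(\alpha-1)\csc^2s)^{1/2}$ for $r-\bigO(1/\alpha)\le s\le\pi/2$. Then $|q|\asymp\alpha$, $|\Im q|\le CY$, and $\sigma=q^{1/2}(q^{-1/2})''$ is bounded. The function
\[
\tilde e(s)=2\sqrt{\frac{\lambda}{\pi q(s)}}\cos\Bigl(\frac{\pi k}2-\int_s^{\pi/2}q\Bigr)
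\]
solves $\tilde e''+(q^2-\sigma)\tilde e=0$, whereas $e_\lambda''+(q^2-\sigma)e_\lambda=-\sigma e_\lambda$. At $\pi/2$ we have $|e_\lambda-\tilde e|+\alpha^{-1}|e_\lambda'-\tilde e'|=\bigO(\alpha^{-1}e^{CY})$. The kernel $(q(s)q(t))^{-1/2}\sin\int_s^tq$ in the variation of constants formula is also $\bigO(\alpha^{-1}e^{CY})$. Since $e^{CY}=\alpha^{o(1)}$, it follows that $e_\lambda-\tilde e=\bigO(\alpha^{-1/2})$.

It remains to substitute
\[
q=\alpha\sqrt{\ell^2-\csc^2s}+\frac{\csc^2s}{2\sqrt{\ell^2-\csc^2s}}+\bigO(1/\alpha)
\]
and to use $\int_{s_0}^{\pi/2}\sqrt{\ell^2-\csc^2s}\,ds=\frac\pi2(\ell-1)$. The latter follows by integrating \eqref{phiprime} with $\pi/2$ in place of $r$.
\end{proof}

\subsection{Summation by residues}
A {\bf box} of height $Y\ge1$ is a rectangle $R=[x_0,x_1]+i[-Y,Y]$ with $x_0,x_1\in\Lambda+1$. On its boundary the kernels
\[
K_\pm(\lambda)=\bigl(e^{\mp i\pi(\lambda-\lambda_1)}-1\bigr)^{-1}
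\]
satisfy $|K_\pm|\le C\min\{1,e^{\mp\pi y}\}$. Let $\partial_\pm R$ be the upper and lower halves of the boundary, both oriented from $x_0$ to $x_1$. For $H$ holomorphic on $R$, the residue theorem and the identity $K_++K_-=-1$ give the Abel--Plana formula
\begin{equation}\label{plana}
2\sum_{\lambda\in\Lambda\cap R}H(\lambda)=\oint_{\partial R}HK_-=\int_{x_0}^{x_1}H+\int_{\partial_+R}HK_++\int_{\partial_-R}HK_- .
\end{equation}

\section{The Carath\'eodory--Fej\'er problem and faithfulness}

The constant $\kappa$ comes from an extremal problem on the circle $\T=\R/2\pi\Z$. For a measure $\nu$ on $\T$ write $\hat\nu(j)=\int e^{ij\theta}d\nu(\theta)$.

\begin{definition}
Let $0\le h\le1/2$. A probability measure $\nu$ on $\T$ is {\bf $h$-admissible} if $\hat\nu(j)=0$ whenever $\|jh\|>h$. Let $M(h)$ be the maximum of $2|\hat\nu(1)|$ over all such measures.
\end{definition}

The density $1+\cos\theta$ shows that $1\le M\le2$. Since $\|jh\|>h$ is an open condition on $h$, weak compactness shows that $M$ is upper semicontinuous.

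We evaluate $M$ using polynomials that are nonnegative on a finite grid, in the manner of the discrete Fej\'er problems of \cite{IGR,Iv18}. The last step is the easy half of the duality between complementary spectra studied by R\'ev\'esz \cite{Rev}.

\begin{theorem}\label{CF}
If $h\in(0,1/2)$ is irrational, then
\[
M(h)=\prod_{m\ge2,\ \|mh\|<h}\frac{m^2}{m^2-1}.
\]
\end{theorem}
\begin{proof}
Let $q$ be a large prime, $p=\lfloor hq\rfloor$ and $\omega=e^{2\pi i/q}$. Split $\Z_q\setminus\{0,\pm1\}$ into
\[
B_<=\{j:0<\|jp/q\|<p/q\},\qquad B_>=\{j:\|jp/q\|>p/q\},
\]
of sizes $2p-2$ and $q-2p-1$. For a function $\mu$ on $\Z_q$ put $\hat\mu(j)=\sum_x\mu(x)\omega^{jx}$. We claim that for each of these sets $B$ there is a nonzero $\mu\ge0$, supported on $|B|+1$ consecutive residues, with $\hat\mu=0$ on $B$.

Let $E=\{t\in\Z_q:pt\in\{0,\dots,p-1\}\}$. Multiplication by $p$ sends $E+1$ to $\{p,\dots,2p-1\}$, so $E$ and $E+1$ are disjoint. For $B_>$ take
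\[
\mu(pt)=\prod_{e\in E}\Bigl(\cos\frac\pi q-\cos\frac{\pi(2t-2e-1)}q\Bigr).
\]
This is nonnegative and vanishes exactly for $t\in E\cup(E+1)$, so $\mu$ is supported on $\{2p,\dots,q-1\}$. It is a trigonometric polynomial of degree $p$ in $2\pi t/q$, so $\hat\mu=0$ on $B_>$.

For $B_<$ let $\mu(0),\dots,\mu(2p-2)$ be the coefficients of the real polynomial $\prod_{j\in B_<}(1-\omega^{-j}X)$. Let $\Delta(0),\dots,\Delta(2p-1)$ be the coefficients of its product with $1-X$. Then $t\mapsto\Delta(pt)$ is supported on the $2p$ nodes $E\cup(E+1)$, and it annihilates trigonometric polynomials of degree at most $p-1$. Given two cyclically consecutive nodes, test it against $\prod_s\sin(\pi(t-s)/q)$, where $s$ runs over the other nodes. This product is nonzero and has the same sign at the two given nodes. Hence the values of $\Delta(pt)$ there have opposite signs, or are both zero.

The nodes alternate between $E$ and $E+1$, and $\Delta(0)=1$. Therefore $\Delta$ is positive on $\{0,\dots,p-1\}$ and negative on $\{p,\dots,2p-1\}$. Its total sum is zero, so its partial sums $\mu(x)$ are nonnegative. This proves the claim.

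In both cases $\hat\mu(j)$ is, up to a unimodular factor, a polynomial in $\omega^j$ of degree $|B|$ whose roots we know. Pairing $m$ with $-m$ gives
\[
\frac{|\hat\mu(1)|}{\hat\mu(0)}=\prod_{m\in B}\frac{|\omega-\omega^m|}{|1-\omega^m|}=\prod_{m\in B,\ 2\le m<q/2}\Bigl(1-\frac{\sin^2(\pi/q)}{\sin^2(\pi m/q)}\Bigr).
\]
The subtracted term is at most $\pi^2/(4m^2)$, so we may let $q\to\infty$ factor by factor. Let $\Pi_<$ and $\Pi_>$ be the products of $1-m^{-2}$ over the integers $m\ge2$ with $\|mh\|<h$ and $\|mh\|>h$, respectively. As $h$ is irrational, every $m\geq2$ occurs once, and $\Pi_<\Pi_>=1/2$.

Normalize the two functions $\mu$, regard them as measures on $\T$, and take weak limits $\nu_<$ and $\nu_>$ along a subsequence. The measure $\nu_>$ is $h$-admissible and $|\hat\nu_>(1)|=\Pi_>$. So $M(h)\ge2\Pi_>=1/\Pi_<$. Next, $|\hat\nu_<(1)|=\Pi_<$, and $\hat\nu_<(j)=0$ when $0<\|jh\|<h$. If $\nu$ is $h$-admissible, the probability measure $\nu*\nu_<$ therefore has spectrum in $\{0,\pm1\}$. Its nonnegativity forces $2|\hat\nu(1)|\Pi_<\le1$.
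\end{proof}

\begin{lemma}\label{mean}
The function $\kappa$ is continuous on $[0,1)$, takes values in $(1,2)$, and satisfies
\[
\log\kappa(\cos2r)=\frac2\pi\int_0^{\pi/2}\log M\Bigl(\frac2\pi\arcsin(\sin r\sin\beta)\Bigr)\,d\beta .
\]
\end{lemma}
\begin{proof}
Let $h$ be the argument of $M$. It is irrational for almost every $\beta$. When $\beta$ is uniformly distributed, $x=\cos\pi h=1-(1-\eps)\sin^2\beta$ has the arcsine density in \eqref{kappa}. Moreover $\|mh\|<h$ is equivalent to $|U_{m-1}(x)|<1$. The identity now follows from Theorem \ref{CF}. For irrational $h\in(0,1/2)$ both products $\Pi_<$ and $\Pi_>$ are nonempty, so $1<M(h)<2$. Finally, each $p_m$ is continuous and the product \eqref{kappa} converges uniformly.
\end{proof}

\section{Structural bounds and existence}

We first prove a bound that loses only a power of $n$ and holds in the whole plane. The proof discretizes a logarithmic potential, a standard device in weighted approximation \cite{Tot}.

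\begin{theorem}\label{apriori}
Let $r_0\le r<\pi/4$ and $n\ge n_0(r_0)$. Suppose that $F\in\E_r$ and that $d_k|F(\lambda_k)|\le1$ for all $k\geq0$ of one parity. Then
\[
|F(\lambda)|\le C(\alpha+|\lambda|)^{40}e^{-\alpha\Re g(\ell)}\qquad(\lambda\in\C).
\]
\end{theorem}
\begin{proof}
We may assume that $F\in\E_{r'}$ for some $r'<r$. The general case follows by increasing $r$ slightly and passing to the limit, since $C$ does not depend on $r$.

Let $\Lambda'$ be the set of $\lambda_k$ with $k$ of the given parity. Put $N(t)=\frac{2\alpha}\pi\varphi(t/\alpha)$ for $t\ge A$ and $N(t)=0$ for $t<A$. Then $0\le N'<1/2$, and by Lemma \ref{pot}(c),
\[
V(\lambda):=\int_A^\infty\log|1-\lambda^2/t^2|\,dN(t)=\alpha g(0)-\alpha\Re g(\ell).
\]
Define
\[
X=\{x\in\Lambda':\lfloor N(x)\rfloor>\lfloor N(x-2)\rfloor\},\qquad T(\lambda)=\prod_{x\in X}(1-\lambda^2/x^2).
\]
Then $X\subset(A,\infty)$, and its counting function differs from $N$ by at most $2$. We claim that, off the zeros of $T$,
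\begin{equation}\label{Tbound}
c(2+|\lambda|)^{-12}\le\frac{|T(\lambda)|e^{-V(\lambda)}}{\min\{1,\dist(\lambda,\pm X)\}}\le C(2+|\lambda|)^{12}.
\end{equation}

Suppose first that $|y|\ge1$. For $t\ge A$ the quantity $|1-\lambda^2/t^2|$ is a convex function of $t^{-2}$ and is at most $1+|\lambda|^2$. It is at least $1/|\lambda|$, since both factors $|1\pm\lambda/t|$ are at least $|y|/|\lambda|$ and one of them is at least $1$. So its logarithm has total variation at most $6\log(1+|\lambda|)$. Integration by parts gives \eqref{Tbound}. For $\lambda=x+iy$ with $|y|<1$, we have
\[
\Bigl|\frac{T(x+iy)}{T(x+i)}\Bigr|^2=\prod_{t\in\pm X}\frac{(x-t)^2+y^2}{(x-t)^2+1}\asymp\min\{1,\dist(\lambda,\pm X)\}^2,
\]
because the points of $\pm X$ are $2$-separated. Also $0\le V(x+i)-V(x+iy)\le\frac14\int_\R\log(1+t^{-2})\,dt$. This proves the claim.

Let $x_1,\dots,x_{14}$ be the first points of $\Lambda'$ beyond $A$. For large $n$ none of them lies in $X$, because $N(A+28)\le28h(\csc r+28/\alpha)\to0$. Put
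\[
X_1=X\cup\{x_1,\dots,x_{14}\},\qquad T_1(\lambda)=T(\lambda)\prod_{j=1}^{14}(\lambda^2-x_j^2).
\]
For $x\in X_1$, \eqref{Tbound} gives $|T_1'(x)|\ge cx^2e^{V(x)}$. By \eqref{stirling} and Lemma \ref{pot}(b), $|F(x)|\le C\sqrt\alpha\,e^{V(x)-\alpha g(0)}$. Thus
\begin{equation}\label{ressum}
\sum_{x\in\pm X_1}|F(x)/T_1'(x)|\le Ce^{-\alpha g(0)} .
\end{equation}

With $n$ fixed, consider the entire function
\[
\frac{F(\lambda)}{T_1(\lambda)}-\sum_{x\in\pm X_1}\frac{F(x)}{T_1'(x)(\lambda-x)} .
\]
By \eqref{Tbound} and Lemma \ref{pot}(c), it grows at most polynomially on the circles $|\lambda|\in\Lambda'+1$, so it is a polynomial. It tends to zero along the imaginary axis because $r'<r$. Hence it vanishes identically. The theorem follows from \eqref{ressum}, since \eqref{Tbound} gives $|T_1(\lambda)/(\lambda-x)|\le C(\alpha+|\lambda|)^{40}e^{V(\lambda)}$ for all $x\in\pm X_1$.
\end{proof}

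This bound already controls the thresholded entries.

\begin{theorem}\label{collapse}
For every $t_0\in(0,1)$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $f$ is a unital positive definite function on $S^{n-1}$ that vanishes on some neighbourhood of $0$, then $|f(t)|\le e^{-cn}$ for $|t|\le t_0$.
\end{theorem}
\begin{proof}
The even and odd parts of $f$ vanish on $[-\eps,\eps]$ for some $0<\eps\le1/2$, so we may take $r_0=\pi/6$. For $k\le K=\lfloor n/20\rfloor$ we have $1\le\lambda_k/\alpha<\csc r$. Lemma \ref{PW}, Theorem \ref{apriori} and Lemma \ref{pot}(a) give $a_k\le Cn^{40}d_k2^{-n/2}$ for these $k$. Since
\[
\sum_{k\le K}d_k\le\binom{n+K}{K}\le(21e)^{n/20}\qquad\text{and}\qquad(21e)^{1/20}<\sqrt2,
\]
the sum $\sum_{k\le K}a_k$ is exponentially small.

For $k>K$ use Laplace's formula $\Gegen{k}(t)=\mathbb E\,(t+i\xi\sqrt{1-t^2})^k$, where $\xi$ is a coordinate of a uniformly distributed point of $S^{n-2}$. For $|t|\le t_0$ it gives
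\[
|\Gegen{k}(t)|\le\Bigl(\frac{1+t_0^2}2\Bigr)^{n/40}+\mathbb P(\xi^2>1/2).
\]
This is exponentially small too, and $\sum a_k=1$.
\end{proof}

Next we construct thresholding functions that will turn out to be asymptotically optimal. We start from the square of an entire function and add higher harmonics of its oscillation. On $\Lambda$ the permitted harmonics agree with oscillations of lower frequency, so they can be added without increasing the exponential type.

\begin{theorem}\label{existence}
Let $n\to\infty$ along a sequence, with $0<r<\pi/4$ and $r\to r_*\in(0,\pi/4]$. Then
\[
\liminf\frac{\tau_{\eps,n}}{L_n}\ge\kappa(\cos2r_*).
\]
\end{theorem}
\begin{proof}
\emph{Step 1: a square.} Fix a real, compactly supported $w\in L^2(0,\infty)$ of norm $1$, and put $\hat w(\zeta)=\int_0^\infty w(x)e^{i\zeta x}dx$. Define
\[
W(\lambda)=\sqrt{\frac{2\alpha\cot r}{Z}}\int_0^rw\bigl((r-s)\alpha\cot r\bigr)u_\lambda(s)\sin^\alpha s\,ds .
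\]
Then $W^2\in\E_r$. We have $u_{\lambda_1}(s)=\cos s$, and $\sin^\alpha(r-x\tan r/\alpha)\sim e^{-x}\sin^\alpha r$ for bounded $x$. Together with Parseval's identity, this gives for large $n$
\begin{equation}\label{Wnorm}
\sum_{\lambda\in\Lambda}d(\lambda)W(\lambda)^2=1,\qquad nW(\lambda_1)^2=\bigl(2\hat w(i)^2+o(1)\bigr)L_n .
\end{equation}
Let $\rho(\ell)=\pi^{-1}\zeta'(\ell)\hat w(\zeta)\hat w(-\zeta)$. By Plancherel's theorem, $\rho_*$ is a probability density on $(\csc r_*,\infty)$.

Let $I$ be a compact interval on which $\rho_*>0$, and let $Y=\sqrt{\log\alpha}$. Lemma \ref{LG} gives, uniformly for $\Re\ell\in I$ and $|y|\le Y$,
\begin{equation}\label{Wasym}
\begin{gathered}
d(\lambda)W(\lambda)^2=\frac{2\rho(\ell)}\alpha\bigl(1+\cos\Theta(\lambda)+o(1)\bigr),\\
\Theta(\lambda)=2\alpha\varphi(\ell)-2\vartheta(\ell)+i\log\frac{\hat w(\zeta)}{\hat w(-\zeta)} .
\end{gathered}
\end{equation}
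The function $\Theta$ is holomorphic there and real on the real axis, and
\begin{equation}\label{Theta}
\Theta'(\lambda)=\pi h_*(\Re\ell)+o(1),\qquad\Theta''(\lambda)=\bigO(1/\alpha).
\end{equation}

\emph{Step 2: local profiles.} Fix a small $\delta>0$. At almost every $\ell>\csc r_*$ the number $h_*(\ell)$ is irrational and $\rho_*(\ell)>0$. At such a point take an extremal $h_*(\ell)$-admissible measure. Rotate it so that $\hat\nu(1)>0$, symmetrize it, take a Fej\'er mean, rescale, and add a small constant. The result is a strictly positive polynomial
\[
P(\theta)=b_0+\cos\theta+\sum_{j\in J}b_j\cos j\theta,\qquad J\subset\{2,3,\dots\}\text{ finite},
\]
such that
\begin{equation}\label{open}
\rho_*>0,\qquad b_0<\frac1{M(h_*)}+\delta,\qquad0<\|jh_*\|<h_*\quad(j\in J)
\end{equation}
at the chosen point. These inequalities persist nearby, because $M$ is upper semicontinuous.

By Vitali's covering theorem there are finitely many disjoint compact intervals $I$, of total $\rho_*$-mass at least $1-\delta$, each with a polynomial $P$ for which \eqref{open} holds throughout $I$. For each $I$ choose a real polynomial $\chi$ that vanishes at the endpoints and satisfies $0\le\chi\le1-\delta$ on $I$. We can do this so that
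\begin{equation}\label{chimass}
\sum_I\int_I\chi\rho_*\,d\ell\ge1-3\delta .
\end{equation}
Since $h_*<1/2$, the integer $m_j$ nearest to $jh_*$ is constant on $I$ for each $j\in J$. Put
\[
B(\lambda)=\frac{2\rho(\ell)\chi(\ell)}{\alpha\,d(\lambda)}\Bigl(b_0-1+\sum_{j\in J}b_j\cos\bigl(j\Theta(\lambda)-\pi m_j(\lambda-\lambda_1)\bigr)\Bigr).
\]
At points of $\Lambda$ the bracket equals $P(\Theta)-1-\cos\Theta$.

\emph{Step 3: an entire correction.} Between consecutive points of $(\Lambda+1)\cap\alpha I$, the function $\Theta/2$ increases by $\pi h_*+o(1)\in[c,\pi/2]$. So we can choose a box $R$ of height $Y$ whose sides $x_0,x_1$ lie in $\alpha I$, at bounded distance from its two endpoints, and satisfy $|\cos(\Theta(x_i)/2)|\ge1/2$. The identity
\[
|1+\cos\Theta|=2\cos^2(\Re\Theta/2)+2\sinh^2(\Im\Theta/2)
\]
and \eqref{Theta} show that $|1+\cos\Theta|\ge ce^{|\Im\Theta|}$ on $\partial R$. Here $|\Im\Theta|=(\pi h_*+o(1))|y|$, with $h_*$ evaluated at $\Re\ell$. By \eqref{Theta} and \eqref{open}, the bracket in $B$ is $\bigO(e^{(\pi h_*-c)|y|})$. It follows from \eqref{Wasym} that
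\begin{equation}\label{ratio}
|B/W^2|\le C|\chi(\ell)|e^{-c|y|}\qquad\text{on }\partial R .
\end{equation}

For $\pm\lambda\notin R$ define
\[
\eta_I(\lambda)=\frac1{2\pi i}\oint_{\partial R}\frac{B(z)}{W(z)^2}\,\frac{2z\,dz}{\lambda^2-z^2}.
\]
By the residue theorem this is an even real rational function that vanishes at infinity. Its poles lie in $\pm R$, and in $R$ it has the same principal parts as $B/W^2$. Hence $W^2\eta_I\in\E_r$. For $\lambda$ inside $R$ the same integral equals $\eta_I(\lambda)-B(\lambda)/W(\lambda)^2$.

Points of $\Lambda$ have distance at least $1$ from $\partial R$, and $|\chi|\le CY/\alpha$ on the vertical sides. By \eqref{ratio} the integral is therefore
\[
\bigO\bigl((e^{-cY}+Y/\alpha)\log\alpha\bigr)=o(1),
\]
uniformly on $\Lambda$.

Set $F=W^2(1+\sum_I\eta_I)\in\E_r$. At points of $\Lambda$ outside the boxes, including $\lambda_1$, we have $F=(1+o(1))W^2$. At points of $\Lambda$ inside a box, $F=(1+o(1))W^2+B$, and \eqref{Wasym} turns this into
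\[
d(\lambda)F(\lambda)=(1-\chi+o(1))\,d(\lambda)W(\lambda)^2+\frac{2\rho\chi}\alpha\bigl(P(\Theta)+o(1)\bigr).
\]
All errors are uniform, so $F\ge0$ on $\Lambda$ for large $n$.

\emph{Step 4: the total mass.} For $j\in J$, the increment $j(\Theta(\lambda+2)-\Theta(\lambda))$ stays away from $2\pi\Z$ and has bounded variation on $\alpha I$, by \eqref{Theta} and \eqref{open}. Summation by parts gives $\sum_{\Lambda\cap R}\rho\chi e^{ij\Theta}=\bigO(1)$. The term $b_0-1$ in $B$ gives a Riemann sum. Using \eqref{Wnorm}, \eqref{open} and \eqref{chimass}, we obtain
\begin{align*}
\sum_{\lambda\in\Lambda}d(\lambda)F(\lambda)&=1+\sum_I(b_0-1)\int_I\chi\rho_*\,d\ell+o(1)\\
&\le\int_{\csc r_*}^\infty\frac{\rho_*}{M(h_*)}\,d\ell+4\delta+o(1).
\end{align*}
By Lemma \ref{PW}, the positive definite function $\sum_{k\text{ odd}}d_kF(\lambda_k)\Gegen{k}$ vanishes on $[-\eps,\eps]$. Normalize it, let $n\to\infty$, and then let $\delta\to0$. With $h_*$ regarded as a function of $\zeta$, this yields
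\begin{equation}\label{quot}
\liminf\frac{\tau_{\eps,n}}{L_n}\ge2\hat w(i)^2\Bigl(\frac1\pi\int_0^\infty\frac{|\hat w(\zeta)|^2}{M(h_*)}\,d\zeta\Bigr)^{-1}.
\end{equation}

\emph{Step 5: the choice of $w$.} By homogeneity and continuity, \eqref{quot} holds for every real nonzero $w\in L^2(0,\infty)$. As in Szeg\H{o}'s extremal problem \cite{Sze}, let $D$ be the outer function on the upper half-plane with $|D(\pm\zeta)|^2=M(h_*)$ for almost all $\zeta>0$ and with $D(i)>0$. It is bounded and satisfies $D(-\bar\zeta)=\overline{D(\zeta)}$. By Lemma \ref{mean}, $D(i)^2=\kappa(\cos2r_*)$. The function $D(\zeta)/(1-i\zeta)$ lies in $H^2$, so it equals $\hat w$ for a real $w\in L^2(0,\infty)$. For this $w$ the right side of \eqref{quot} is $D(i)^2$.
\end{proof}

\section{The sharp faithfulness bound}

We now prove the matching upper bound. Let $n\to\infty$ along a sequence, with $r<\pi/4$ and $r\to r_*\in(0,\pi/4]$. For each $n$ let $f=\sum a_k\Gegen{k}$ be unital, positive definite and zero on $[-\eps,\eps]$. Lemma \ref{PW}, applied to the odd part of $f$, gives $F\in\E_r$ with $a_k=d_kF(\lambda_k)$ for odd $k$. Theorem \ref{apriori} applies to $F$.

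We record each coefficient together with its degree and its phase. Put $\ell_k=\lambda_k/\alpha$ and $\theta_k=2\alpha\varphi(\ell_k)$, and let
\[
\mu_n=\sum_{k\text{ odd},\ \lambda_k>A}a_k\,\delta_{(\ell_k,\theta_k)} .
\]
After passing to a subsequence, $\mu_n$ converges vaguely on $(\csc r_*,\infty)\times\T$ to a positive measure $\mu$ of mass at most $1$. This construction is modelled on microlocal defect measures \cite{Ger}. Disintegrate $\mu$ as $d\nu_\ell(\theta)\,d\bar\mu(\ell)$, where each $\nu_\ell$ is a probability measure on $\T$.

\subsection{The distribution of phases}

\begin{lemma}\label{phases}
For $\bar\mu$-almost every $\ell$, the measure $\nu_\ell$ is $h_*(\ell)$-admissible.
\end{lemma}
\begin{proof}
Fix $j\in\Z$ and a compact interval $I\subset(\csc r_*,\infty)$ on which $\|jh_*\|>h_*$. There is an integer $m$ such that
\begin{equation}\label{window}
h_*<jh_*-m<1-h_*\qquad\text{on }I .
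\end{equation}
Let $\chi$ be a polynomial that vanishes to order at least $100$ at both endpoints of $I$, and put
\[
H(\lambda)=\chi(\ell)\,d(\lambda)F(\lambda)\exp\bigl(2ij\alpha\varphi(\ell)-i\pi m(\lambda-\lambda_1)\bigr).
\]
Then $H(\lambda_k)=a_k\chi(\ell_k)e^{ij\theta_k}$ for odd $k$. Let $R$ be the box of height $\sqrt\alpha$ with $\Lambda\cap R=\Lambda\cap\alpha I$.

On $R$ we have $2\alpha\Im\varphi(\ell)=(\pi h_*+o(1))y$, with $h_*$ evaluated at $\Re\ell$. Theorem \ref{apriori}, \eqref{stirling} and Lemma \ref{pot}(b) give
\[
|H(\lambda)|\le C\alpha^{40}|\chi(\ell)|\exp\bigl(\pi h_*|y|-\pi(jh_*-m)y+o(1)|y|\bigr).
\]
By \eqref{window}, $|HK_-|\le C\alpha^{40}|\chi|e^{-c|y|}$ on $\partial R$. On the vertical sides $|\chi|\le C\alpha^{-50}$. So \eqref{plana} shows that $\sum_{\Lambda\cap R}H\to0$, which means that
\[
\int_I\chi(\ell)\hat\nu_\ell(j)\,d\bar\mu(\ell)=0 .
\]
The polynomials $\chi$ are dense among the continuous functions on $I$ that vanish at its endpoints. Hence $\hat\nu_\ell(j)=0$ for $\bar\mu$-almost every $\ell$ in the interior of $I$. Countably many pairs $(j,I)$ suffice to prove the lemma.
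\end{proof}

\subsection{Recovering the linear coefficient}
Fix $0<\delta<1$ and a real polynomial $Q$, and define
\[
S(\zeta)=-\zeta(\zeta+i)\Bigl(\frac{i\zeta}{(\zeta+i\delta)(\delta\zeta+i)}\Bigr)^{1000}\exp Q\Bigl(\frac{1+i\zeta}{1-i\zeta}\Bigr).
\]
This function is holomorphic for $\Im\zeta>-\delta$ and satisfies $S(-\bar\zeta)=\overline{S(\zeta)}$. For $\zeta=\tan\beta>0$ put $\Psi(\zeta)=S(\zeta)/(\zeta\sqrt{1+\zeta^2})$. Then $\Psi$ tends to zero at $0$ and at $\infty$, and
\begin{equation}\label{S}
|\Psi(\zeta)|\le\exp\Re Q(e^{2i\beta}),\qquad S(i)=2(1+\delta)^{-2000}e^{Q(0)} .
\end{equation}

\begin{lemma}\label{recover}
Along the chosen subsequence,
\[
\frac{S(i)\,a_1}{4L_n}\longrightarrow\Re\int e^{i\theta}\Psi(\zeta_*(\ell))\,d\mu(\ell,\theta).
\]
\end{lemma}
\begin{proof}
The function $F(\alpha\ell)e^{\alpha g(\ell)}$ is even on the cut plane. Through the relation $\ell^2=\csc^2r+\zeta^2\cot^2r$ it defines a holomorphic function $\Phi(\zeta)$ on the upper half-plane. This function is continuous up to the boundary and satisfies $\Phi(-\bar\zeta)=\overline{\Phi(\zeta)}$. For fixed $n$ it is $\bigO(|\zeta|^{40})$ at infinity, by Theorem \ref{apriori}. For $\zeta>0$ it equals $Fe^{\alpha(v+2i\varphi)}$.

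The point $\lambda_1=\alpha+1$ corresponds to $\zeta=i\xi$ with $\xi=1+\bigO(1/\alpha)$. By Lemma \ref{pot}(a),
\[
\Phi(i\xi)=\frac{a_1}{n}e^{\alpha g(1+1/\alpha)}=\frac{(1+o(1))\,a_1}{n\sin^{n-2}r\cos^2r}.
\]
For $\Re\lambda>A$, with $\zeta=\zeta(\ell)$ near the positive real axis, put
\[
H(\lambda)=F(\lambda)\,e^{\alpha(v(\ell)+2i\varphi(\ell))}\,\frac{S(\zeta)\zeta'(\ell)}{\zeta^2+\xi^2}.
\]
Symmetry and Cauchy's formula give
\begin{equation}\label{cauchy}
\Re\int_A^\infty H\,d\lambda=\frac\alpha2\int_\R\frac{\Phi(\zeta)S(\zeta)}{\zeta^2+\xi^2}\,d\zeta=\frac{\pi\alpha}{2\xi}\Phi(i\xi)S(i\xi).
\end{equation}
On the other hand, \eqref{stirling} and \eqref{ids} give, uniformly for $\lambda_k\in\Lambda\cap(A,\infty)$,
\begin{equation}\label{Hk}
H(\lambda_k)=\sqrt{\pi\alpha}\,\tan r\;a_ke^{i\theta_k}\Psi(\zeta(\ell_k))\bigl(1+\bigO(1/\alpha)\bigr).
\end{equation}
We claim that
\begin{equation}\label{sumint}
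2\sum_{\lambda\in\Lambda,\ \lambda>A}H(\lambda)-\int_A^\infty H\,d\lambda\longrightarrow0 .
\end{equation}

Take a box $R$ of height $\sqrt\alpha$ with $x_0=A+\alpha^{7/8}+\bigO(1)$ and $x_1=\alpha^{9/8}+\bigO(1)$. On $R$ we have $|\zeta|\ge c\alpha^{-1/16}$, so $|\zeta'|+|\varphi''|\le C\alpha^{1/16}$ by \eqref{ids}. As $|\Im\ell|\le\alpha^{-1/2}$, it follows that $|\Im\zeta|\le C\alpha^{-7/16}$. By \eqref{gap} it also follows that
\[
|\varphi'(\ell)|\le\varphi'(\Re\ell)+C\alpha^{-7/16}\le\frac\pi4-c\alpha^{-1/4}.
\]
Theorem \ref{apriori} and Lemma \ref{pot}(b) bound $|Fe^{\alpha(v+2i\varphi)}|$ by $C(\alpha+|\lambda|)^{40}e^{4\alpha|\Im\varphi|}$. Hence, both on $R$ and on the ray $(A,\infty)$,
\[
|H(\lambda)|\le C(\alpha+|\lambda|)^{40}\min\{|\zeta|,|\zeta|^{-1}\}^{1000}\exp\bigl((\pi-c\alpha^{-1/4})|y|\bigr).
\]

Apply the second form of \eqref{plana}. The horizontal sides contribute $\bigO(\alpha^Ce^{-c\alpha^{1/4}})$. On the left side of $R$ and on $(A,x_0)$ we have $|\zeta|\le C\alpha^{-1/16}$, so the corresponding integrals and terms of the sum are $\bigO(\alpha^{41-1000/16})$. On the right side and on $(x_1,\infty)$ we have $|\zeta|\asymp|\ell|\ge c\alpha^{1/8}$, and the contribution is $\bigO(\alpha^{41-959/8})$. This proves \eqref{sumint}.

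Combining \eqref{cauchy}--\eqref{sumint} and using $n/\sqrt{\pi\alpha}\sim\sqrt{2n/\pi}$, we find that
\[
\Re\int e^{i\theta}\Psi(\zeta(\ell))\,d\mu_n=(1+o(1))\frac{S(i)\,a_1}{4L_n}+o(1).
\]
Extended by zero for $\ell\le\csc r$, the functions $\Psi(\zeta(\ell))$ converge uniformly to $\Psi(\zeta_*(\ell))$, which vanishes at both ends of $(\csc r_*,\infty)$. The lemma follows by vague convergence.
\end{proof}

\subsection{Interval thresholding}

\begin{theorem}\label{main}
Let $0<\eps_0<1$, and let $\kappa$ be given by \eqref{kappa}. As $n\to\infty$,
\[
\tau_{[-\eps,\eps],n}=(\kappa(\eps)+o(1))\sqrt{\frac{n(1+\eps)}{\pi}}\left(\frac{1-\eps}{2}\right)^{(n-1)/2},
\]
uniformly for $0<\eps\le\eps_0$. In particular,
\[
\lim_{\eps\to0}\tau_{[-\eps,\eps],n}=(\kappa(0)+o(1))\sqrt{\frac{2n}\pi}\;2^{-n/2}.
\]
\end{theorem}
\begin{proof}
By compactness and the continuity of $\kappa$, it suffices to show that every sequence with $n\to\infty$ and $r\to r_*\in(0,\pi/4]$ has a subsequence along which $\tau_{\eps,n}/L_n\to\kappa_*:=\kappa(\cos2r_*)$. The lower bound is Theorem \ref{existence}. For the upper bound, choose each $f$ above with $a_1\ge(1-1/n)\tau_{\eps,n}$, and pass to the subsequence that defines $\mu$.

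As a function of $\beta\in[0,\pi/2]$, the quantity $-\log M(h_*)$ is bounded and lower semicontinuous. Its mean is $-\log\kappa_*$, by Lemma \ref{mean}. It is an increasing limit of continuous functions, and these are uniform limits of cosine polynomials in $2\beta$. So for any $\delta\in(0,1)$ there is a real polynomial $Q$ with
\[
\Re Q(e^{2i\beta})\le-\log M(h_*)\quad\text{for all }\beta,\qquad Q(0)\ge-\log\kappa_*-\delta .
\]
Lemma \ref{phases} gives $|\hat\nu_\ell(1)|\le M(h_*)/2$ for $\bar\mu$-almost every $\ell$. By Lemma \ref{recover} and \eqref{S},
\[
\lim\frac{S(i)\,a_1}{4L_n}\le\int|\Psi(\zeta_*(\ell))|\,|\hat\nu_\ell(1)|\,d\bar\mu(\ell)\le\frac12 .
\]
Thus $\limsup\tau_{\eps,n}/L_n\le(1+\delta)^{2000}e^\delta\kappa_*$, and we let $\delta\to0$.

For fixed $n$, the limit as $\eps\to0$ exists by monotonicity. Its asymptotics follow from the uniformity just proved.
\end{proof}

\section{Questions and remarks}

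Theorem \ref{main} is an asymptotic statement. It does not give $\tau_{\eps,n}$ in a fixed dimension, and the compactness argument gives no rate of convergence. We also leave open whether the formula remains valid when $\eps\to1$ together with $n\to\infty$.

\subsection{Comparison with caps}
The existence theorem in \cite{DP} uses the autocorrelation of a spherical cap. The analogous odd construction takes any $\psi\in L^2(0,r)$ of norm $1$ and puts $a_k=(\int_0^r\psi e_{\lambda_k})^2$ for odd $k$. By the Cauchy--Schwarz inequality, the best linear coefficient obtainable in this way is
\[
\frac{2n}{Z}\int_0^r\cos^2s\,\sin^{n-2}s\,ds\sim L_n .
\]
For fixed $\eps$ this simple construction has the right order, and it misses the optimum asymptotically by the factor $\kappa(\eps)<2$.

\subsection{Two points and an interval}
For $n\geq4$, the faithfulness constant of the pair $\{-\eps,\eps\}$ tends to $3/(n+2)$ as $\eps\to0$ \cite[Section 5.2]{DP}. Theorem \ref{main} shows that an interval, however short, is exponentially more costly than this. By \cite[Theorem 4.3]{DP}, the linear map that recovers a point of the sphere from its kernel embedding has norm $a_1^{-1/2}$. For any unital positive definite soft thresholding function with $a_1>0$, and for large $n$, this norm is therefore at least $c\,n^{-1/4}2^{n/4}$, with an absolute constant $c>0$.

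\end{document}
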